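# A Short Proof That Synchronous Boltzmann Machines Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of Younes' theorem that every positive distribution on $N$ binary sites is exactly the marginal of a reversible synchronous random field with at most $2^N-N-1$ additional sites. The polynomial expansion of the energy and the induction on its degree are replaced by one application of the implicit function theorem. The proof needs only $2^{N-1}-1$ additional sites.

**Keywords**—Synchronous random fields, Boltzmann machines, Exact representation, Implicit function theorem.

## 1. INTRODUCTION

A Boltzmann machine is a network of binary neurons which change state at random. It is *synchronous* if all neurons are updated at once. For classification, the neurons are split into an input set $I$, a hidden set $H$ and a response set $R$. Write $\Omega_A=\{0,1\}^A$ for the configurations of a set $A$. When the input is held at $x_I\in\Omega_I$, the other neurons reach an equilibrium, whose marginal on $\Omega_R$ we denote by $\psi(\,\cdot\,;x_I)$. Younes [1] established the following property for synchronous machines, after Sussmann [2] had treated sequential ones.

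**PROPERTY [UNI].** *Given $I$ and $R$, one hidden set $H$ serves for all tasks: for every $F:\Omega_I\to\Omega_R$ and $\delta\in(0,1)$, some choice of parameters gives $\psi(F(x_I);x_I)\ge 1-\delta$ for all $x_I$.*

He deduced it from his main theorem, which represents every positive distribution on $N$ sites *exactly*, with at most $2^N-N-1$ hidden neurons. His proof expands the energy as a polynomial and cancels its monomials one at a time. Each cancellation creates terms of lower degree, which must be cancelled in turn. This is the simplest earlier proof of the exact statement that we know.

Other constructions give approximation, through limits in which weights tend to infinity. Freund and Haussler [3] and Le Roux and Bengio [4] use one hidden neuron per configuration. Montúfar and Ay [5] use one per pair of adjacent configurations and let the visible thresholds handle the first pair, which gives $2^{N-1}-1$ neurons. Montúfar and Rauh [6] refine the method of [1] and reach $O(2^N\log N/N)$. For a different model, sigmoid belief networks, Smirnov [7] recently turned approximation into exact representation by means of uniform error estimates and Brouwer's theorem.

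We use the hidden neurons of [5] and, like [7], obtain exactness by perturbing a limiting construction. Our contribution is the observation that here the perturbation needs no estimate. If the large weights are written $\pm\log\varepsilon$, the equations to be solved are polynomial in $\varepsilon$. At $\varepsilon=0$ they are solved by inspection and have an invertible Jacobian, so they remain solvable for small $\varepsilon>0$. The final passage to synchronous dynamics is due to Younes, and we reprove it. No result from the references is used in the proofs.

## 2. SYNCHRONOUS BOLTZMANN MACHINES

### 2.1. Model

A machine on a finite set $S$ is given by real thresholds $h_s$ and real weights $w_{st}=w_{ts}$, $s\ne t$. From a configuration $\xi$, the neurons choose their new states $\eta_s$ independently, according to

$$
P(\xi,\eta)=\prod_{s\in S}\frac{\exp\big(\eta_s\,(h_s+\sum_{t\neq s}w_{st}\xi_t)\big)}{1+\exp\big(h_s+\sum_{t\neq s}w_{st}\xi_t\big)}. \tag{1}
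$$

If some neurons are clamped, they keep their states and the product runs over the others. As $P$ is positive, it has a unique invariant distribution $\pi$, called a *reversible synchronous field*.

Such a field is positive, and so are its marginals. The positivity assumption below, which is also made in [1, Section 3], is therefore necessary.

## 3. UNIVERSALITY

Let $V$ have $N\ge1$ elements. Single out one site, and write $x\in\Omega_V$ as $x=(y,z)$ with $y\in\{0,1\}^{N-1}$ and $z\in\{0,1\}$. The hidden neurons will be indexed by

$$
H=\{0,1\}^{N-1}\setminus\{0\}.
$$

The Hamming distance $d(a,y)=\sum_i\big(a_i+(1-2a_i)y_i\big)$ is an affine function of $y$ for each $a$.

We use the implicit function theorem in its usual form. If $\Phi:\mathbb R^n\times\mathbb R\to\mathbb R^n$ is $C^1$ and $\partial\Phi/\partial c$ is invertible at $(c^*,0)$, then for all small $\varepsilon$ the equation $\Phi(c,\varepsilon)=\Phi(c^*,0)$ has a solution $c(\varepsilon)$, which tends to $c^*$ as $\varepsilon\to0$.

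**LEMMA 1.** *Let $f:\{0,1\}^{N-1}\to\mathbb R$ be positive, with $f(y)>f(0)$ for all $y\in H$. For every small enough $\varepsilon>0$, there are positive numbers $C$ and $c_a$, $a\in H$, such that*

$$
f(y)=C\prod_{a\in H}\big(1+c_a\,\varepsilon^{d(a,y)}\big)\qquad\text{for all } y\in\{0,1\}^{N-1}. \tag{2}
$$

**PROOF.** This is a system of $2^{N-1}$ equations in the $2^{N-1}$ unknowns $C,c_a$. It is polynomial in the unknowns and in $\varepsilon$. At $\varepsilon=0$ every factor with $a\ne y$ equals $1$, and the system becomes

$$
f(0)=C,\qquad f(y)=C(1+c_y)\quad(y\in H).
$$

Its solution $C=f(0)$, $c_y=f(y)/f(0)-1$ is positive. Its Jacobian matrix in the unknowns is triangular with diagonal $1,C,\dots,C$, hence invertible. By the implicit function theorem, (2) has a positive solution for all small $\varepsilon$. ∎

**LEMMA 2.** *For every positive probability distribution $\nu$ on $\Omega_V$, there are affine functions $b$ and $\ell_a$, $a\in H$, such that*

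$$
q(x,u)=\exp\Big(b(x)+\sum_{a\in H}u_a\,\ell_a(x)\Big) \tag{3}
$$

*is a probability distribution on $\Omega_V\times\Omega_H$ with marginal $\nu$.*

**PROOF.** Take $K>\max\nu/\min\nu$. The two functions $f_z(y)=K^{d(0,y)}\nu(y,z)$, $z=0,1$, then satisfy the hypothesis of Lemma 1. Apply it to both with the same $\varepsilon$, call the solutions $C(z),c_a(z)$, and put

$$
b(y,z)=\log C(z)-d(0,y)\log K,\qquad \ell_a(y,z)=\log c_a(z)+d(a,y)\log\varepsilon .
$$

These functions are affine, because every function of the single bit $z$ is affine. By (2),

$$
\sum_u q(x,u)=e^{b(x)}\prod_{a\in H}\big(1+e^{\ell_a(x)}\big)=K^{-d(0,y)}f_z(y)=\nu(x).\qquad∎
$$

**THEOREM 1.** *Every positive probability distribution $\nu$ on $\Omega_V$ is the marginal of a reversible synchronous field on $\Omega_{V\cup H}$. The number of additional sites is*

$$
|H|=2^{N-1}-1\le 2^N-N-1 .
$$

**PROOF.** Take $q$ from Lemma 2 and read the parameters off the expansions

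$$
b(x)=b(0)+\sum_{s\in V}h_sx_s,\qquad \ell_a(x)=h_a+\sum_{s\in V}w_{as}x_s .
$$

Set $w_{sa}=w_{as}$, and let all other weights be zero. Under $q$, the $u_a$ are independent given $x$, with log-odds $h_a+\sum_s w_{as}x_s$. Likewise the $x_s$ are independent given $u$, with log-odds $h_s+\sum_a w_{sa}u_a$. Thus (1) reads

$$
P\big((x,u),(x',u')\big)=q(u'\mid x)\,q(x'\mid u).
$$

If $\rho$ is the marginal of $q$ on $\Omega_H$, then

$$
\nu(x)\rho(u)\,P\big((x,u),(x',u')\big)=q(x,u')\,q(x',u).
$$

The right side is symmetric in $(x,u)$ and $(x',u')$. Hence $\pi(x,u)=\nu(x)\rho(u)$ is reversible for $P$ and is its invariant distribution. Its marginal on $\Omega_V$ is $\nu$. The bound on $|H|$ follows from $N\le2^{N-1}$. ∎

To obtain [UNI], apply the construction to $V=I\cup R$ and

$$
\nu(x_I,x_R)=2^{-|I|}\Big((1-\delta)\,\mathbf 1_{\{x_R=F(x_I)\}}+\delta\,2^{-|R|}\Big).
$$

The conditional distribution $q(\,\cdot\mid x_I)$ on $\Omega_R\times\Omega_H$ again has the form (3), and the machine read off from it is the original machine with $x_I$ clamped. The proof of Theorem 1 therefore gives $\psi(\,\cdot\,;x_I)=\nu(\,\cdot\mid x_I)$, which has mass at least $1-\delta$ at $F(x_I)$.

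**REMARKS.** The proof is complete, and does not depend on what follows.

(1) The proof in [1] uses the multilinear expansion of $\log\nu$, an alternating binomial formula for the leading coefficient produced by one neuron, an analysis of the range of that coefficient, a second type of neuron for negative coefficients, and a descending induction over the subsets of $V$. None of these is needed here, and the bound is strictly smaller for $N\ge3$. In exchange, we use the implicit function theorem where [1] uses the intermediate value theorem. We do not recover the finer count for energies of low degree noted in [1, Remark 1].

(2) The same perturbation shows that fewer than $6\cdot2^N/(N+3)$ additional sites suffice. Each hidden neuron now serves a Hamming ball of radius one. Related devices are the stars of [6] and the codes used in [8] to compute dimensions.

Let $k\ge0$ be maximal with $3(2^k-1)\le N$. Take a $k\times N$ matrix $M$ over $\mathbb F_2$ in which every nonzero vector occurs at least three times as a column, and let $D\subset\Omega_V$ be its kernel. Then $|D|=2^{N-k}<6\cdot2^N/(N+3)$. Every $x\notin D$ is adjacent to at least three points of $D$, obtained by flipping a coordinate whose column is $Mx$. Let $x$ *select* exactly three of them.

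An affine function can be prescribed freely at a point and its $N$ neighbours, and is determined by these values. For $a\in D$, let $m_a$ be the affine function equal to $-3$ at $a$, to $-1$ at the neighbours which select $a$, and to $1$ at the other neighbours. It takes integer values, and $m_a(x)\ge-3+2d(a,x)\ge1$ when $d(a,x)\ge2$. For an unknown $g\in\mathbb R^{\Omega_V}$, let $g_a$ be the affine function which agrees with $g$ at $a$ and its neighbours. It depends linearly on $g$. Consider the system

$$
\nu(x)=\varepsilon^3\prod_{a\in D}\big(1+\varepsilon^{m_a(x)}e^{g_a(x)}\big),\qquad x\in\Omega_V. \tag{4}
$$

For fixed $x$, the exponents $m_a(x)$ are all positive, except for one equal to $-3$ if $x\in D$, or three equal to $-1$ if $x\notin D$. Distributing $\varepsilon^3$ over the exceptional factors shows that the right side extends smoothly to $\varepsilon=0$, where it equals $e^{g(x)}$ or $e^{3g(x)}$ respectively. This limiting system has a solution and an invertible diagonal Jacobian, so (4) has a solution for small $\varepsilon>0$. Lemma 2, and hence the representation in Theorem 1, therefore hold with $D$ in place of $H$, with $b=3\log\varepsilon$ and $\ell_a=g_a+m_a\log\varepsilon$.

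Among machines whose weights only join visible to hidden neurons, the order $2^N/N$ is optimal. With $m$ hidden neurons, such a machine has $(m+1)(N+1)-1$ parameters, on which its marginal depends smoothly, while the positive distributions form a manifold of dimension $2^N-1$.
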